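# Redundant Dictionaries for Fast Approximation of Functions Beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a signal $\mathbf A\in\mathbb R^N$ and a dictionary of $n$ unit vectors, sparse approximation asks for the combination of $B$ dictionary elements closest to $\mathbf A$. Gilbert, Muthukrishnan and Strauss used small coherence to seek near-optimal answers in time polylogarithmic in $n$. For $n\ge 2N$, coherence arguments require $N=\Omega(B^2)$. The restricted isometry property allows $N=O(B\log n)$, but the usual algorithms then scan the whole dictionary.

We give a randomized construction of dictionaries with $n$ elements in dimension $N=B^{3/2}(\log n/\epsilon)^{O(1)}$, in which any $2B$ elements are nearly orthonormal. Once the construction succeeds, a deterministic algorithm finds, for *every* signal, a $B$-term representation whose error is within a factor $1+\epsilon$ of the optimum. Both the construction and the algorithm use $(B\log n/\epsilon)^{O(1)}$ arithmetic operations. For fixed $\epsilon$, this permits $B\log n$ to be almost $N^{2/3}$.

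We also give evidence that the exponent $3/2$ is the right one. For every restricted isometry dictionary with $n\ge100B^2$, constant-factor approximation solves a certain Gaussian detection problem. If $N=o(B^{3/2})$, every polynomial of degree at most $\log n/\log B$ has vanishing advantage on that problem. This lower bound applies to low-degree tests, not to all algorithms.

## 1 Introduction

**1.1 Background on Approximation over Large Dictionaries.** A dictionary $\mathcal D=\{\phi_1,\dots,\phi_n\}$ is a family of unit vectors in $\mathbb R^N$, called atoms. We do not require the atoms to span $\mathbb R^N$. Write $\Phi x=\sum_jx_j\phi_j$, and call $x$ *$B$-sparse* if it has at most $B$ nonzero entries. The optimal $B$-term error of a signal $\mathbf A$ is
$$\mathrm{OPT}_B(\mathbf A)=\min\{\|\mathbf A-\Phi x\| : x\text{ is $B$-sparse}\},$$
where $\|\cdot\|$ is the Euclidean norm. A *$c$-approximation* is a $B$-sparse $x$ with error at most $c\cdot\mathrm{OPT}_B(\mathbf A)$. In general, finding one is NP-hard [8].

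Gilbert, Muthukrishnan and Strauss [13] set three goals for this problem. The error should be near-optimal for each signal, the dictionary should be very large, and the algorithm should not have to scan it. We ask how many terms $B$ can be supported in dimension $N$ while meeting all three goals.

Size is meaningful only if the atoms are substantially different, since one can always add near-copies of a basis. We use the standard condition [6]. A family of vectors is *$(s,\gamma)$-stable*, or has the restricted isometry property, if
$$(1-\gamma)\|x\|^2\le\|\Phi x\|^2\le(1+\gamma)\|x\|^2\qquad\text{for all $s$-sparse }x .$$

**1.2 State of the Art.** The coherence of a dictionary is $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$. The algorithm of [13] gives a $(1+\epsilon)$-approximation when $\mu B^2=O(\epsilon)$. It avoids scanning by storing the entire dictionary in a nearest neighbor structure. Tropp [29] obtained the factor $\sqrt{1+6B}$ when $\mu B\le1/3$. Calderbank, Gilbert and Strauss [5] replaced nearest neighbor search by list decoding for the Kerdock dictionary.

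If $n\ge2N$, the Welch bound gives $\mu\ge(2N)^{-1/2}$. Any hypothesis of the form $\mu B=O(1)$ therefore forces $B=O(\sqrt N)$. This is the square-root barrier. Under the Unique Games Conjecture, coherence $B^{-1+\alpha}$ alone does not suffice for constant-factor approximation [7]. For arbitrary preprocessed dictionaries, Har-Peled, Indyk and Mahabadi [17] obtain query time about $n^{B-1}$.

Random dictionaries are stable already for $N=O(B\log n)$ [2], and pursuit algorithms approximate well over them [4, 11, 23]. These algorithms compute all $n$ inner products with the residual. Sublinear-time compressed sensing schemes [12, 14] use $B(\log n)^{O(1)}$ measurements, but solve a different problem. They bound the error in a coefficient vector by its $\ell^1$ tail, and do not compete with $\mathrm{OPT}_B(\mathbf A)$ for an arbitrary signal.

**1.3 Concatenated Codes.** The usual route to fast identification is concatenation with a list-recoverable code [24]. Encode the index $j$ by symbols $c_1(j),\dots,c_L(j)$ from an alphabet of size $K$. Assign a unit vector $g_\sigma\in\mathbb R^d$ to each symbol $\sigma$, and put
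$$\phi_j=L^{-1/2}(g_{c_1(j)},\dots,g_{c_L(j)}).$$
The decoder finds the symbols present in each block and reassembles the indices.

This design also stops at the square-root barrier. If $n\ge BK$, some $B$ atoms share their first symbol. Their sum has squared norm at least $B^2/L$, so stability with $\gamma\le1$ forces $L\ge B/2$. To tell $B$ symbols apart within a block, one takes their vectors to be independent, so $d\ge B$. Thus $N=Ld\ge B^2/2$.

**1.4 Our Contributions.** Running times count exact arithmetic operations, comparisons and square roots.

- **Dictionaries beyond the barrier (Theorem 2.2).** For each fixed $\eta\in(0,1/2]$ and each power of two $n\ge\max(4,2B)$, we give a randomized construction of a $(2B,\epsilon)$-stable dictionary of size $n$ in dimension
$$N=O_\eta\Big(\epsilon^{-3}B^{3/2}\big(\epsilon^{-1}\log n\,\log(2B/\epsilon)\big)^{3/2+\eta}\Big).$$
Every signal can be $(1+\epsilon)$-approximated over it, with no extra terms. The construction time, storage and approximation time are polynomial in $B$, $\log n$ and $1/\epsilon$.

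- **The design dictionary without preprocessing (Theorem 3.1).** The exponentially large Nisan–Wigderson dictionary proposed in [13] admits $(1+\epsilon)$-approximation in time $N^{O(1)}$ when its coherence is $O(\epsilon/B)$.

- **A low-degree obstruction at the same exponent (Theorem 3.2).** Over any $(2B,1/2)$-stable dictionary with $n\ge100B^2$ and $N=o(B^{3/2})$, constant-factor approximation would solve a detection problem on which all polynomials of degree at most $\log n/\log B$ fail.

The first item is the main result. To our knowledge, no earlier family of stable dictionaries of superpolynomial size allowed even constant-factor approximation of all signals in time $N^{O(1)}$ with $N\le B^{2-\Omega(1)}$. For fixed $\epsilon$ and $n\ge 2N$, the comparison is as follows.

| Dictionary and method | Dimension $N$ | Cost, including preprocessing |
|---|---|---|
| Incoherent, nearest neighbors [13] | $\Omega(B^4)$ | at least $n$ |
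| Random, pursuit [4, 11, 23] | $O(B\log n)$ | at least $n$ |
| Nisan–Wigderson, Theorem 3.1 | $O((B\log n)^2)$ | $(B\log n)^{O(1)}$ |
| Theorem 2.2 | $O((B\log n)^{3/2+\eta})$ | $(B\log n)^{O(1)}$ |

**1.5 Technical Overview.** We attach to each symbol of each atom a pseudorandom *tag*, which is an $r\times r$ matrix of rank one. Three facts make such tags useful. We ignore logarithmic factors here.

First, rank-one matrices span $r^2$ dimensions. Hence $B$ atoms that share a symbol can still be nearly orthogonal when $r\approx\sqrt B$, and few blocks are needed. Second, a rank-one matrix has only $2r$ parameters, so a block holding $B$ tags can be compressed to dimension $Br\approx B^{3/2}$. Third, maximizing a linear functional over all unit rank-one matrices is a singular value computation. The decoder can therefore test for a symbol without knowing its tag.

Several ingredients are known. The outer code is that of Parvaresh and Vardy [26], in the form used in [16]. Compression of low-rank matrices and their mixtures appears in [22, 27], and rank-one tensors have served as codewords for random access channels [9]. Our stability proof adapts the dyadic argument of [1] to limited independence; see also [10] for rank-one columns. The pursuit step is hard thresholding [4, 11] with an approximate selection rule, as in [18]. We count its iterations by the method of [23]. The new element is the use of rank-one tags to reconcile stability with list recovery.

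## 2 Representation over Rank-One Dictionaries

**2.1 The Dictionary.** Fix $\eta\in(0,1/2]$. Let $B\ge1$, $\epsilon\in(0,1]$ and $n=2^m\ge\max(4,2B)$. Put
$$\nu=\eta/2,\qquad \delta=\epsilon/400,\qquad p=\lceil 2B/\delta\rceil .$$
Let $L$ be the least power of two such that
$$L^{1-\nu}\ge \frac{6m\log_2p}{\nu\delta},$$
and let $r=\lceil2000\sqrt{BL}/\delta\rceil$. Note that $L\ge m$. An atom will have $L$ blocks, indexed by the field $\mathbb F_L$.

*The outer code.* Let $b=\lceil L^\nu\rceil$, and let $k$ be the least integer with $b^k>Lp$. The alphabet is $\Sigma=\mathbb F_L^k$, of size $K=L^k$. Since $b^{k-1}\le Lp$ and $L^\nu\le b\le2L^\nu$, we have
$$k\le\frac{3\log_2p}{\nu},\qquad K\le L(Lp)^{1/\nu},\qquad bkm\le\delta L.\tag{2.1}$$

Choose an irreducible polynomial $E$ of degree $m$ over $\mathbb F_L$. Regard an index $j$ as an $m$-bit string, and let $f_j$ be the polynomial of degree less than $m$ with these bits as coefficients. Put $f_{j,i}=f_j^{\,b^i}\bmod E$, and define
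$$c_\ell(j)=\big(f_{j,0}(\ell),\dots,f_{j,k-1}(\ell)\big)\in\Sigma .$$
The following is the list recovery argument of [16, 26].

LEMMA 2.1. *Given sets $P_\ell\subseteq\Sigma$ with $|P_\ell|\le p$, the set*
$$T=\{j: c_\ell(j)\in P_\ell\text{ for at least $\delta L$ values of }\ell\}$$
*has at most $bLp$ elements and can be computed deterministically in time $(Lp)^{O(1)}$.*

*Proof.* Since $b^k>Lp$, linear algebra gives a nonzero polynomial $Q$ over $\mathbb F_L$ in $k$ variables, of degree less than $b$ in each, that vanishes on $\bigcup_\ell P_\ell$. If $j\in T$, then $Q(f_{j,0},\dots,f_{j,k-1})$ has at least $\delta L$ roots and degree less than $bkm\le\delta L$. It is therefore zero.

Reducing modulo $E$ shows that $f_j$, as an element of the field $\mathbb F_L[X]/(E)$, is a root of
$$Q^*(Z)=Q(Z,Z^b,\dots,Z^{b^{k-1}}).$$
Distinct monomials of $Q$ give distinct powers of $Z$, so $Q^*\ne0$. Its degree is less than $b^k\le bLp$. In characteristic two its roots can be found in deterministic polynomial time [3]. We keep those that correspond to members of $T$. ∎

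*The tags.* For each $j$ we choose a string of $2rL$ signs, read as vectors $u_{j\ell},v_{j\ell}\in\{\pm1\}^r$ for $\ell\in\mathbb F_L$. These $n$ strings are to be uniform and $2B$-wise independent. To obtain them, evaluate a random polynomial of degree less than $2B$ over $\mathbb F_{2^{2rL}}$ at the point $j$.

Let $\mathcal H$ be the space of tuples $X=(X_\sigma)_{\sigma\in\Sigma}$ of real $r\times r$ matrices, with the Frobenius inner product. The *total rank* of $X$ is $\sum_\sigma\operatorname{rank}X_\sigma$. Let $\xi_{j\ell}\in\mathcal H$ have the matrix $u_{j\ell}v_{j\ell}^{\mathsf T}/r$ in position $c_\ell(j)$ and zeros elsewhere. It is a unit vector of total rank one.

We need a form of stability in which coefficients may vary from block to block. For an array $x=(x_{j\ell})$, with rows indexed by $j$, put
$$\Psi x=\frac1{\sqrt L}\Big(\sum_jx_{j\ell}\xi_{j\ell}\Big)_{\ell}\in\mathcal H^L,\qquad w_j(x)=\max_\ell|x_{j\ell}| .$$

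LEMMA 2.2. *With probability at least $0.99$, every array $x$ with at most $2B$ nonzero rows satisfies*
$$\Big|\,\|\Psi x\|^2-\frac1L\sum_{j,\ell}x_{j\ell}^2\,\Big|\le\delta\sum_jw_j(x)^2 .\tag{2.2}$$

*Proof.* We begin with a moment bound. Let $M$ have Frobenius norm at most $1$ and singular values $s_i$. Let $u,v$ be uniform sign vectors and $g$ a standard Gaussian vector, all independent. Using $\cosh t\le e^{t^2/2}$ twice,
$$\mathbb E\,e^{u^{\mathsf T}Mv/2}\le\mathbb E\,e^{\|Mv\|^2/8}=\mathbb E\,e^{g^{\mathsf T}Mv/2}\le\mathbb E\,e^{\|M^{\mathsf T}g\|^2/8}=\prod_i(1-s_i^2/4)^{-1/2}\le\frac2{\sqrt3}.$$
By symmetry,
$$\mathbb E\,e^{|u^{\mathsf T}Mv|/2}\le4/\sqrt3<e.\tag{2.3}$$

Next we bound the interaction of two groups of atoms. Let $1\le t\le2B$. Let $I,J$ be disjoint index sets with $|I|,|J|\le t$ and $|I|+|J|\le2B$. Let $V_J$ be the image under $\Psi$ of the arrays supported on the rows $J$, so that $\dim V_J\le tL$. We claim that, with probability at least $0.99$, all such $t,I,J$ satisfy
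$$\sum_{i\in I}\sum_\ell|\langle Y_\ell,\xi_{i\ell}\rangle|\le\frac{32tL}{r}\|Y\|\qquad\text{for all }Y\in V_J.\tag{2.4}$$

Condition on the tags of $J$. This fixes $V_J$, and the signs belonging to $I$ remain independent and uniform. For a fixed unit vector $Y\in V_J$, the variables $r\langle Y_\ell,\xi_{i\ell}\rangle$ are independent, there are at most $tL$ of them, and each satisfies (2.3). By Markov's inequality, the sum of their absolute values exceeds $16tL$ with probability at most $e^{tL-8tL}$.

The unit sphere of $V_J$ has a $1/2$-net of size at most $5^{tL}$. The left side of (2.4) is a seminorm in $Y$, so its maximum on the sphere is at most twice its maximum on the net. There are at most $(n+1)^{2t}\le e^{2tL}$ pairs $I,J$. The total failure probability is thus at most
$$\sum_{t\ge1}e^{2tL}\,5^{tL}\,e^{-7tL}<0.01,$$
which proves the claim.

Assume (2.4). Let $\Delta$ be the maximum of the left side of (2.2) over arrays with at most $2B$ nonzero rows and $\sum_jw_j^2\le1$. Fix such an array. For a set $I$ of rows, let $a_I$ be the image under $\Psi$ of the array restricted to $I$. Then $\|a_I\|\le\sqrt{1+\Delta}$. Since $\|a_{\{j\}}\|^2=L^{-1}\sum_\ell x_{j\ell}^2$, the quantity to be bounded is the absolute value of $\sum_{i\ne j}\langle a_{\{i\}},a_{\{j\}}\rangle$.

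Order the nonzero rows by decreasing $w_j$. For each power of two $t\le2B$, let $I_t$ consist of the rows in positions $t,\dots,2t-1$, and let $J_t$ consist of all earlier rows. Entries in the rows $I_t$ have magnitude at most $t^{-1/2}$. Suppose that $I\subseteq I_t$, and that $J$ is a set of at most $t$ nonzero rows disjoint from $I$. Then (2.4) gives
$$|\langle a_I,a_J\rangle|\le\frac{32\sqrt{tL}}r\sqrt{1+\Delta}.$$
If $I$ denotes a uniformly random subset of $I_t$, then
$$\sum_{i\ne j}\langle a_{\{i\}},a_{\{j\}}\rangle=\sum_t\Big(2\langle a_{I_t},a_{J_t}\rangle+4\,\mathbb E_I\langle a_I,a_{I_t\setminus I}\rangle\Big).$$
Summing the geometric series in $\sqrt t$, we obtain
$$\Delta\le\frac{6\cdot32\sqrt{2BL}}{(1-2^{-1/2})\,r}\sqrt{1+\Delta}\le\frac\delta2(1+\Delta).$$
Hence $\Delta\le\delta$. ∎

*Compression.* Let $d=\lceil C_1B(r+\ln K)/\delta^2\rceil$, where $C_1$ is a sufficiently large absolute constant. Let $G:\mathcal H\to\mathbb R^d$ be a matrix with independent uniform entries $\pm d^{-1/2}$.

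LEMMA 2.3. *With probability at least $0.98$, both of the following hold.*

1. *$(1-\delta)\|X\|^2\le\|GX\|^2\le(1+\delta)\|X\|^2$ whenever $X$ has total rank at most $2B$.*
2. *$\|GX\|^2\le2\|X\|^2$ whenever $X$ has total rank at most $p$.*

*Proof.* The matrix deviation inequality [21] states that, for any set $U$ of unit vectors,
$$\mathbb E\sup_{X\in U}\big|\|GX\|-1\big|\le Cd^{-1/2}\,\mathbb E\sup_{X\in U}|\langle\Gamma,X\rangle|,$$
where $\Gamma$ is standard Gaussian and $C$ is an absolute constant.

Take $U$ to be the unit tuples of total rank at most $t$. The singular values of such a tuple sum to at most $\sqrt t$, so $|\langle\Gamma,X\rangle|\le\sqrt t\max_\sigma\|\Gamma_\sigma\|_{\rm op}$. Each $\|\Gamma_\sigma\|_{\rm op}$ has mean at most $2\sqrt r$ and is a $1$-Lipschitz function of $\Gamma$. By Gaussian concentration, their maximum has mean at most $2\sqrt r+\sqrt{2\ln K}$.

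Markov's inequality now shows that, with probability at least $0.99$,
$$\sup_{X\in U}\big|\|GX\|-1\big|=O\Big(\delta\sqrt{t/(C_1B)}\Big).$$
For large $C_1$, this is at most $\delta/3$ when $t=2B$, and at most $1/3$ when $t=p\le3B/\delta$. ∎

We can now define the atoms. Put $N=Ld$ and
$$\phi_j=L^{-1/2}\,(G\xi_{j\ell})_{\ell\in\mathbb F_L}\in\mathbb R^N.\tag{2.5}$$
From here on, assume that the conclusions of Lemmas 2.2 and 2.3 hold. For a $2B$-sparse vector $z$, apply Lemma 2.2 to the array $x_{j\ell}=z_j$, and then apply Lemma 2.3 to each block. This gives
$$(1-\delta)^2\|z\|^2\le\|\Phi z\|^2\le(1+\delta)^2\|z\|^2.\tag{2.6}$$
Also $\|\phi_j\|^2\in[1-\delta,1+\delta]$. Rescaling atoms does not change the approximation problem, so we postpone normalizing them.

**2.2 Overall Algorithm.** The algorithm does not have to find every atom that correlates with the residual. It is enough that the atoms it misses are jointly unimportant.

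DEFINITION 2.1. *A set $T$ of indices is a* $(B,\gamma)$-shortlist *for $y\in\mathbb R^N$ if every set $S$ of at most $B$ indices outside $T$ satisfies*
$$\sum_{j\in S}\langle y,\phi_j\rangle^2\le\gamma\|y\|^2 .$$

The following procedure makes sense for any $(2B,\gamma)$-stable family. Start with $x=0$ and perform $B\lceil\log_2(72B)\rceil+1$ rounds, each with two phases.

1. *Shortlist phase.* Compute a $(B,\gamma)$-shortlist $T$ for $y=\mathbf A-\Phi x$. Put $W=T\cup\operatorname{supp}x$.
2. *Fitting phase.* Let $S$ consist of the $\min(B,|W|)$ indices $j\in W$ with the largest values of $\big|x_j+\langle y,\phi_j\rangle/(1+\gamma)\big|$. Replace $x$ by the least squares fit to $\mathbf A$ supported in $S$.

**2.3 Algorithm Details**

**2.3.1 Shortlist Phase.** This is where we use the structure of the dictionary.

LEMMA 2.4. *For the atoms (2.5), a $(B,8\delta)$-shortlist of size at most $bLp$ can be computed for any $y$, deterministically and in time polynomial in $N$ and $K$.*

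*Proof.* Split $y$ into blocks $y_\ell\in\mathbb R^d$, and compute the tuples $G^{\mathsf T}y_\ell=(Y_{\ell\sigma})_{\sigma\in\Sigma}$. Put
$$\tau_\ell=\sqrt{\delta/B}\,\|y_\ell\|,\qquad P_\ell=\{\sigma:\|Y_{\ell\sigma}\|_{\rm op}>\tau_\ell\}.$$
Membership in $P_\ell$ is decided by testing whether $\tau_\ell^2I-Y_{\ell\sigma}^{\mathsf T}Y_{\ell\sigma}$ is positive semidefinite. This takes $O(r^3)$ operations.

We first show that $|P_\ell|<p$. Otherwise choose $p$ symbols from $P_\ell$. Let $X$ contain, in each chosen position $\sigma$, the leading term of the singular value decomposition of $Y_{\ell\sigma}$, with zeros elsewhere. Then $\|X\|^2>p\tau_\ell^2\ge2\|y_\ell\|^2$. On the other hand, Lemma 2.3 gives
$$\|X\|^2=\langle G^{\mathsf T}y_\ell,X\rangle=\langle y_\ell,GX\rangle\le\sqrt2\,\|y_\ell\|\,\|X\|,$$
which is a contradiction.

We may therefore apply Lemma 2.1 to the sets $P_\ell$, and we return its output $T$. To check that $T$ is a shortlist, let $S$ be a set of at most $B$ indices outside $T$. For $j\in S$, the set $\Lambda_j=\{\ell:c_\ell(j)\in P_\ell\}$ has fewer than $\delta L$ elements. Write $\phi_j=\phi_j'+\phi_j''$, where $\phi'_j$ keeps the blocks in $\Lambda_j$ and $\phi''_j$ keeps the others.

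Each tag is a unit matrix of rank one, so
$$|\langle y,\phi_j''\rangle|\le\frac1{\sqrt L}\sum_{\ell\notin\Lambda_j}\|Y_{\ell,c_\ell(j)}\|_{\rm op}\le\frac1{\sqrt L}\sum_\ell\tau_\ell\le\sqrt{\delta/B}\,\|y\|.$$
Hence $\sum_{j\in S}\langle y,\phi_j''\rangle^2\le\delta\|y\|^2$.

For the other part, let $z$ be any unit vector supported in $S$. Define an array by $x_{j\ell}=z_j$ for $j\in S$ and $\ell\in\Lambda_j$, with all other entries zero. Lemmas 2.3 and 2.2 give
$$\Big\|\sum_{j\in S}z_j\phi'_j\Big\|^2\le(1+\delta)\|\Psi x\|^2\le(1+\delta)\Big(\sum_{j\in S}z_j^2\frac{|\Lambda_j|}L+\delta\Big)\le3\delta .$$
A matrix and its transpose have the same operator norm, so $\sum_{j\in S}\langle y,\phi_j'\rangle^2\le3\delta\|y\|^2$. Combining the two parts,
$$\sum_{j\in S}\langle y,\phi_j\rangle^2\le2(3\delta+\delta)\|y\|^2. \qquad∎$$

**2.3.2 Fitting Phase.** In this subsection the family is any $(2B,\gamma)$-stable one with $\gamma\le1/50$. Write $F(x)=\|\mathbf A-\Phi x\|^2$. Let $x^*$ be an optimal $B$-sparse vector, with support $S^*$, and put $F^*=F(x^*)$. A subscript set denotes restriction to those coordinates.

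LEMMA 2.5. *If one round replaces $x$ by $x^+$, then $F(x^+)\le(1+5\gamma)F^*+6\gamma F(x)$.*

*Proof.* Put $g_j=\langle\mathbf A-\Phi x,\phi_j\rangle$ and
$$H(z)=F(x)-2\langle g,z-x\rangle+(1+\gamma)\|z-x\|^2 .$$
For $B$-sparse $z$, stability gives
$$F(z)\le H(z)\le F(z)+2\gamma\|z-x\|^2.$$
Up to an additive constant, $H(z)=(1+\gamma)\|z-x-g/(1+\gamma)\|^2$. Among $B$-sparse vectors supported in $W$, it therefore has a minimizer supported in the set $S$ chosen by the algorithm. The least squares fit on $S$ has no larger error than this minimizer, so $F(x^+)\le H(x^*_W)$.

Since $x$ vanishes outside $W$, and $W$ contains a shortlist,
$$H(x^*)-H(x^*_W)=\sum_{j\in S^*\setminus W}\big((1+\gamma)(x_j^*)^2-2g_jx_j^*\big)\ge-\sum_{j\in S^*\setminus W}g_j^2\ge-\gamma F(x).$$
Finally, $(1-\gamma)\|x^*-x\|^2\le\|\Phi(x^*-x)\|^2\le2(F(x)+F^*)$. Thus $H(x^*)\le F^*+5\gamma(F(x)+F^*)$, and the lemma follows. ∎

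THEOREM 2.1. *For any $(2B,\gamma)$-stable family with $\gamma\le1/50$, and any signal, the algorithm of §2.2 returns a $(1+15\gamma)$-approximation.*

*Proof.* Call an iterate *good* if $F(x)\le4F^*$, and *bad* otherwise. By Lemma 2.5, the successor of a good iterate satisfies $F(x^+)\le(1+29\gamma)F^*$ and is again good. The successor of a bad iterate satisfies $F(x^+)\le F(x)/2$. Since $\sqrt{1+29\gamma}\le1+15\gamma$, it suffices to show that at most $B\lceil\log_2(72B)\rceil$ iterates are bad.

Let $x$ be a bad iterate. It is the least squares fit on some set $S$, which is empty for the initial iterate. Put $a=\|x^*_{S^*\setminus S}\|$. Comparison with $x^*_S$ gives
$$\sqrt{F(x)}\le\sqrt{F^*}+\sqrt{1+\gamma}\,a,$$
and stability gives
$$\sqrt{1-\gamma}\,a\le\|\Phi(x-x^*)\|\le\sqrt{F(x)}+\sqrt{F^*}.$$
As $\sqrt{F^*}<\frac12\sqrt{F(x)}$, it follows that $a>0$ and $a/2\le\sqrt{F(x)}\le3a$.

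Let $M$ be the largest value of $|x_j^*|$ outside $S$. Then $M\le a\le\sqrt B\,M$, so $F(x)\in[M^2/4,\,9BM^2]$. There are at most $B$ possible values of $M$. Since $F$ at least halves after each bad iterate, each of these intervals accounts for at most $\log_2(72B)$ bad iterates. ∎

**2.3.3 Putting it All Together**

THEOREM 2.2. *Fix $\eta\in(0,1/2]$. Given $B\ge1$, $\epsilon\in(0,1]$ and $n=2^m\ge\max(4,2B)$, a randomized procedure outputs a description of $n$ vectors in $\mathbb R^N$, where*
$$N=O_\eta\Big(\epsilon^{-3}B^{3/2}\big(\epsilon^{-1}m\log(2B/\epsilon)\big)^{3/2+\eta}\Big).$$
*With probability at least $0.9$, the following hold.*

1. *The vectors have unit norm and form a $(2B,\epsilon)$-stable dictionary.*
2. *For every signal $\mathbf A\in\mathbb R^N$ and every $B'\le B$, a deterministic algorithm given the description finds a representation with at most $B'$ terms and error at most $(1+\epsilon)\,\mathrm{OPT}_{B'}(\mathbf A)$.*

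*Producing the description, computing an atom from its index, and approximating a signal each take time and space polynomial in $B$, $m$ and $1/\epsilon$. The degree of the polynomial depends only on $\eta$.*

*Proof.* Use the normalized versions of the atoms (2.5). Lemmas 2.2 and 2.3 both hold with probability at least $0.97$. By (2.6), the normalized family has stability bounds $(1-\delta)^2/(1+\delta)$ and $(1+\delta)^2/(1-\delta)$. Both lie within $4\delta\le\epsilon$ of $1$, which proves the first statement.

For the second, work with the unnormalized atoms and put $\gamma=8\delta=\epsilon/50$. They are $(2B',\gamma)$-stable by (2.6), and Lemma 2.4 supplies $(B',\gamma)$-shortlists. Theorem 2.1 gives the factor $1+15\gamma\le1+\epsilon$.

We next bound the dimension. Since $2B\le2^m$, we have $\log_2p\le m+\log_2(2/\delta)\le m/\delta$, and hence $(\log_2p)^2\le L$. By (2.1), $\ln K=O_\eta(\sqrt L)=O_\eta(r)$. Therefore
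$$N=Ld=O_\eta(LBr/\delta^2)=O_\eta\big((BL)^{3/2}/\delta^3\big).$$
The stated bound follows from the choice of $L$ and the inequality $\frac3{2(1-\nu)}\le\frac32+\eta$.

The description consists of the irreducible polynomials defining the fields, the $2B$ coefficients that generate the tags, and the $dKr^2$ signs of $G$. The irreducible polynomials can be found in polynomial time [28]. By (2.1), $K$ is polynomial in $B$, $m$ and $1/\epsilon$, and so is the length of the description. Each atom is computed directly from its definition. Each of the $O(B\log(2B))$ rounds computes one shortlist, evaluates at most $bLp+B$ atoms, and solves one least squares problem. ∎

For fixed $\epsilon$ the dimension is $O((B\log n)^{3/2+\eta})$, and we may pad the atoms with zeros. Thus, for any fixed $\alpha>0$ and large $N$, the theorem covers the range $B\log n\le N^{2/3-\alpha}$.

The same dictionary is a compressed sensing matrix with a fast decoder that tolerates arbitrary measurement noise.

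COROLLARY 2.1. *Let $\Phi$ be a successful output of Theorem 2.2 with $\epsilon=1/2$. For all $x\in\mathbb R^n$ and $z\in\mathbb R^N$, from $\Phi x+z$ one can compute in time $(B\log n)^{O(1)}$ a $B$-sparse $\hat x$ with*
$$\|\hat x-x\|=O\big(\|x-x_B\|+B^{-1/2}\|x-x_B\|_1+\|z\|\big),$$
*where $x_B$ keeps the $B$ entries of $x$ of largest magnitude.*

*Proof.* Let $\hat x$ be the approximation computed for $\mathbf A=\Phi x+z$. Then
$$\|\hat x-x_B\|\le\sqrt2\,\|\Phi(\hat x-x_B)\|\le\tfrac52\sqrt2\,\|\mathbf A-\Phi x_B\|\le\tfrac52\sqrt2\,\big(\|\Phi(x-x_B)\|+\|z\|\big).$$
Stability implies $\|\Phi v\|\le\sqrt{3/2}\,(\|v\|+B^{-1/2}\|v\|_1)$ for every vector $v$ [23, Proposition 3.5]. Apply this to $v=x-x_B$. ∎

## 3 Other Dictionaries

We first apply the algorithm to a classical dictionary. We then ask whether any stable dictionary could improve on the exponent $3/2$.

**3.1 Combinatorial Designs.** Let $q$ be a prime power, and identify the $N=q^2$ coordinates with $\mathbb F_q^2$. For each polynomial $f$ over $\mathbb F_q$ of degree at most $k$, let $\phi_f$ be $q^{-1/2}$ times the indicator of the graph of $f$. This is the Nisan–Wigderson design [25], proposed as a dictionary in [13]. For $1\le k<q$, it has $q^{k+1}$ atoms and coherence $k/q$.

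THEOREM 3.1. *If $\epsilon\in(0,1]$, $k\ge1$ and $kB\le\epsilon q/100$, then every signal can be $(1+\epsilon)$-approximated over this dictionary in time $N^{O(1)}$, with no preprocessing.*

*Proof.* Put $\gamma=\epsilon/50$, so that $2k/q\le\gamma/B$. The dictionary is $(2B,\gamma)$-stable by Gershgorin's theorem. Any list containing all $f$ with $|\langle y,\phi_f\rangle|>\sqrt{2k/q}\,\|y\|$ is a $(B,\gamma)$-shortlist for $y$. By Theorem 2.1, it suffices to compute such a list in polynomial time.

We use the weighted decoder of Guruswami and Sudan [15]. Given nonnegative integer weights $w$ on $\mathbb F_q^2$, it lists all $f$ of degree at most $k$ with $\sum_aw(a,f(a))>\sqrt k\,\|w\|$. Its running time is polynomial in $q$ and $\|w\|_1$.

We may assume $y\ne0$ and scale it so that $\|y\|_\infty=3q$. Put $w=\lceil\max(y,0)\rceil$ coordinatewise. Then $\|w\|\le\|y\|+q\le\frac43\|y\|$. If $\langle y,\phi_f\rangle>\sqrt{2k/q}\,\|y\|$, then
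$$\sum_aw(a,f(a))>\sqrt{2k}\,\|y\|>\sqrt k\,\|w\|,$$
so $f$ is listed. Repeating with $-y$ handles negative inner products. ∎

**3.2 Dictionaries of Lower Dimension.** In this subsection, $\mathcal D$ is an arbitrary $(2B,1/2)$-stable dictionary of unit vectors, with $B\ge4$ and $n\ge100B^2$. In particular $N\ge2B$. Let $Z$ be a standard Gaussian vector in $\mathbb R^N$.

LEMMA 3.1. *For every $y$, fewer than $B$ atoms satisfy $\langle y,\phi\rangle^2>2\|y\|^2/B$. Moreover, $\ln n\le C_0N/B$ for an absolute constant $C_0$.*

*Proof.* By stability, the squared inner products of $y$ with any $B$ atoms sum to at most $\frac32\|y\|^2$. This gives the first statement.

Now take $y=Z$. For a fixed atom write $\|Z\|^2=g^2+V$, where $g=\langle Z,\phi\rangle$ and $V$ is an independent $\chi^2_{N-1}$ variable. Since $B\ge4$, the inequality $g^2>2\|Z\|^2/B$ holds whenever $V\le2N$ and $g^2>8N/B$. This event has probability $\exp(-O(N/B))$. Taking expectations in the first statement gives $\ln(n/B)=O(N/B)$, and $n/B\ge\sqrt n$. ∎

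Fix $c\ge1$, and put
$$C_c=\max\{20(c+1)^2,\,16C_0\},\qquad\lambda=C_cN/B.$$
Consider the problem of distinguishing
$$\mathsf H_0:\ Y=Z\qquad\text{from}\qquad\mathsf H_1:\ Y=\sqrt\lambda\,\phi+Z,$$
where $\phi$ is a uniformly random atom independent of $Z$.

THEOREM 3.2. *Let $\mathcal D$ be a $(2B,1/2)$-stable dictionary with $B\ge4$ and $n\ge100B^2$.*

1. *One call to a $c$-approximation algorithm, together with $O(B)$ atom evaluations and $O(BN)$ further operations, gives a randomized test whose two error probabilities sum to at most $1/4$.*
2. *If $C_cN\le B^{3/2}$, then every polynomial $P$ of degree at most $\log n/\log B$ satisfies*
$$\big(\mathbb E_1P(Y)-\mathbb E_0P(Y)\big)^2\le\frac{4C_cN}{B^{3/2}}\operatorname{Var}_0P(Y).$$
*The coefficients of $P$ may depend arbitrarily on $\mathcal D$.*

*Proof.* For the first statement, draw independent uniform indices $j_2,\dots,j_B$, and run the algorithm on
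$$\mathbf A=Y+\sqrt\lambda\sum_{i=2}^B\phi_{j_i}.$$
Declare $\mathsf H_1$ if some atom in its output $\hat x$ has inner product at least $\sqrt\lambda/2$ with $Y$. Lemma 3.1 gives $\lambda\ge16\ln n$, so under $\mathsf H_0$ this happens with probability at most $ne^{-\lambda/8}\le1/n$.

Under $\mathsf H_1$, let $j_1$ be the planted index. The indices $j_1,\dots,j_B$ are distinct except with probability at most $B^2/(2n)\le1/200$. When they are distinct, $\mathbf A=\Phi x+Z$, where $x$ has $B$ entries equal to $\sqrt\lambda$. Then
$$\|x-\hat x\|^2\le2\|\Phi(x-\hat x)\|^2\le2(c+1)^2\|Z\|^2 ,$$
so the output misses at most $2(c+1)^2\|Z\|^2/\lambda$ of these indices.

The signal $\mathbf A$ is symmetric in $j_1,\dots,j_B$. The probability that the indices are distinct and $j_1$ is missed is therefore at most $2(c+1)^2N/(\lambda B)\le1/10$. Also, $\langle Y,\phi_{j_1}\rangle<\sqrt\lambda/2$ with probability at most $n^{-2}$. These error probabilities sum to less than $1/4$.

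For the second statement we use the standard Hermite calculation [20]. Let $D=\lfloor\log n/\log B\rfloor$. The orthonormal Hermite polynomials satisfy $\mathbb E\,h_\alpha(a+Z)=a^\alpha/\sqrt{\alpha!}$. Expand $P$ in this basis. The Cauchy–Schwarz inequality and the multinomial theorem give
$$(\mathbb E_1P-\mathbb E_0P)^2\le\operatorname{Var}_0P\cdot\mathbb E\sum_{t=1}^D\frac{(\lambda\langle\phi,\phi'\rangle)^t}{t!},$$
where $\phi,\phi'$ are independent uniform atoms.

Put $\rho=\lambda/\sqrt B=C_cN/B^{3/2}\le1$. By Lemma 3.1, $|\langle\phi,\phi'\rangle|\le\sqrt{2/B}$ except with probability at most $B/n$. Since $\lambda\ge1$, the last expectation is at most
$$\big(e^{\sqrt2\rho}-1\big)+\frac Bn(e-1)\lambda^D .$$
The first term is at most $3.2\rho$ by convexity. For the second, $\lambda^D=\rho^DB^{D/2}\le\rho\sqrt n$ and $B/\sqrt n\le1/10$, so it is at most $0.2\rho$. The sum is less than $4\rho$. ∎

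Polynomials of degree slightly above $\log N$ are a common proxy for efficient tests [20], and Theorem 3.2 covers degree $\omega(\log N)$ once $\log n=\omega(\log^2N)$. The proxy has exceptions, notably algebraic decoding [19], so the theorem does not prove computational hardness. It does, however, apply to every subset of at least $100B^2$ atoms, with the size of the subset in place of $n$. It therefore also obstructs low-degree tests for the presence of a single symbol, the task that precedes algebraic decoding in our algorithm.

## 4 Concluding Remarks

Near-optimal approximation of all signals, in time polynomial in $B$ and $\log n$, is possible over stable dictionaries in dimension $B^{3/2}(\log n)^{O(1)}$. The square-root barrier is thus not inherent in the goals set in [13]. When $\log n=B^{o(1)}$, our construction and the low-degree obstruction meet at $N=B^{3/2+o(1)}$.

Several questions remain open. We do not know whether the obstruction can be extended to all efficient algorithms under a standard assumption. The dependence on $\log n$ may be improvable: when $\log n$ exceeds $B$, our dimension bound is worse than the $O(B^2\log n)$ attained by random incoherent dictionaries. Our construction is randomized, we have no efficient way to certify its success, and we have not tried to make the constants or the running time practical. Finally, the atoms were designed for the algorithm. It would be valuable to find a similar rank-one structure in dictionaries that arise in signal processing.
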